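# Exponentially Many Newton Steps in the Standard Neighborhood of Ye's Path to the Arrow-Debreu Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye solved the linear Fisher market by a primal-dual Newton method whose residuals stay of the order of the path parameter $\mu$. He asked whether Newton's method can also follow his bilinear path to an Arrow-Debreu equilibrium. We show that, under the same requirement on the residuals, it needs exponential time. In a four-player market with utilities in $\{0,1,\delta\}$, reducing $\mu$ to a suitable $\epsilon=\Theta(\delta)$ takes $\Omega(\epsilon^{-1/4})$ steps. This holds for all step lengths in $(0,1]$, all targets in $[0,\mu]$, and two-sided neighborhoods of any constant width. If the budget equations may be violated by $\Lambda\mu$, the bound is $\Omega(\Lambda^{-1/2}\epsilon^{-1/4})$. Both exponents are sharp: from the path point at $\mu=1/2$, every $n$-player market needs only $O(n\log(1/\epsilon)+n^{5/4}\Lambda^{-1/2}\epsilon^{-1/4})$ steps. For each large $n$ we also give one Fisher market in which every polygonal curve inside Ye's neighborhood needs $\Omega(n\log(1/\epsilon))$ segments as $\epsilon\to0$. This matches his iteration bound.

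## 1 Introduction

In a linear exchange market, each of $n$ players owns one unit of a divisible good and has a linear utility for all the goods. An equilibrium is a price vector at which the players can spend their incomes optimally and all goods are sold. In Fisher's model the incomes are given in advance.

Eisenberg and Gale [6] described Fisher equilibria by a convex program, and Nenakhov and Primak [13] and Jain [8] did the same for exchange markets. Ye [16] solved both programs in $O(n\log(1/\epsilon))$ interior-point iterations. His Fisher algorithm is primal-dual, and Anstreicher [3] and Potra [15] extended it to more general weighted problems. His exchange algorithm is primal and uses logarithms of prices. He therefore proposed a second route, a path in the original prices whose parameter $\mu$ is both a barrier weight and a tax rate. Its equations are bilinear, as in the Fisher case. He left open whether primal-dual Newton steps can follow it efficiently.

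Exchange equilibria can now be computed in strongly polynomial time (Garg and Végh [7]), so our concern is the method and not the problem. Chaudhury and Mehlhorn [4] gave polynomial lower bounds for combinatorial market algorithms. For linear programs with $N$ inequalities, Deza et al. [5] and Mut and Terlaky [12] showed that path-following can need nearly $\sqrt N$ iterations. Allamigeon et al. [1, 2] obtained bounds exponential in the dimension, and Kaul and Végh [9] did so for Markov decision processes. Those examples necessarily use numbers with exponentially many bits. We know of no earlier lower bound for Ye's exchange path.

We prove three results. First, Ye's bound for the Fisher problem is optimal among polygonal curves that stay in his neighborhood, and one market for each large $n$ shows this for all small $\epsilon$. In particular, the $\log\log(1/\epsilon)$ bound of [16, Corollary 1] fails. Monteiro and Wright [11] showed that a lack of strict complementarity obstructs fast local convergence in complementarity problems. We use the same kind of degeneracy, and obtain the full factor $n$ for arbitrary search directions.

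Second, and this is our main result, the same Newton scheme takes exponentially many steps on the exchange path. Since [16] fixes no neighborhood for that path, we carry over the one from its Fisher algorithm and also allow much wider ones. The example has four players, and the bound is exponential in the bit-length. The cause is a player whose utility moves by about $\sqrt\mu$ while her prices move by a constant. The product of these two movements is an error in her budget equation.

Third, we prove a matching upper bound. For fixed $n$, the two bounds determine how the number of steps depends on the tolerated budget error, up to an additive $O(\log(1/\epsilon))$. Residuals of order $\mu$ cost $\Theta(\epsilon^{-1/4})$ steps in the worst case. Logarithmically many steps suffice once the budget error may be about $\sqrt\epsilon$ at $\mu=\epsilon$.

## 2 A Lower Bound for the Fisher Equilibrium Problem

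Throughout, the utility matrix $(u_{ij})\ge0$ has a positive entry in every row and every column. The variables are an allocation $x$, prices $p$, and multipliers $q$. We write
$$y_i=\sum_j u_{ij}x_{ij},\qquad s_{ij}=p_j-u_{ij}q_i,\qquad b_{ij}=u_{ij}q_ix_{ij}.$$
A point $Z=(x,q,p)$ is *interior* if $x,q,s>0$ and $\sum_i x_{ij}=1$ for all $j$. The last equations alone imply
$$p_j=\sum_i(x_{ij}s_{ij}+b_{ij}),\qquad y_iq_i=\sum_j b_{ij},\tag{1}$$
and hence
$$\sum_{i,j}x_{ij}s_{ij}+\sum_i y_iq_i=\sum_jp_j.\tag{2}$$

### 2.1 The neighborhood

Given budgets $w_i$ and a constant $K\ge1$, let $\mathcal F_K(\mu)$ be the set of interior points with
$$\mu/K\le x_{ij}s_{ij}\le K\mu,\qquad |y_iq_i-w_i|\le K\mu,\qquad\forall i,j.$$
For $\mu\le\min_i w_i$ and $K=4/3$, this set contains the neighborhood (5) of [16] with its radius $\eta=1/4$.

A polygonal curve *follows the path* if each of its points lies in $\mathcal F_K(\mu)$, with $\mu$ varying continuously along the curve. Ye's algorithm traces such a curve once $\mu\le\min_i w_i$. Indeed, interpolate $\mu$ linearly along a step. At a fraction $\alpha$ of the step, the residual is $1-\alpha$ times the old residual plus $\alpha^2$ times the new one. The predictor-corrector method of Mizuno et al. [10] also traces such a curve, with $K=2$.

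### 2.2 A degenerate market

Take $n=k+1$ buyers and goods, numbered $0,\dots,k$. For $i,j\ge1$ put
$$w_0=k,\quad u_{00}=0,\quad u_{0j}=1,\qquad\quad w_i=1,\quad u_{i0}=k,\quad u_{ij}=1.\tag{3}$$
The Eisenberg-Gale optimality conditions are $x_{ij}s_{ij}=0$ and $y_iq_i=w_i$, together with feasibility. They hold when all $q_i=1$, $p_0=k$, and $p_j=1$, $x_{0j}=1$, $x_{i0}=1/k$ for $i,j\geq1$.

This solution is unique. Strict concavity determines $y$, hence $q$, hence $p_j=\max_iu_{ij}q_i$. Then $y_0=k$ forces $x_{0j}=1$, and $y_i=1$ forces $x_{i0}=1/k$.

In this section $O(\cdot)$ may depend on $k$ and $K$. By (2), the points of $\mathcal F_K(\mu)$ satisfy $\sum_jp_j=2k+O(\mu)$. They are therefore bounded, and they converge to the unique solution as $\mu\to0$. In particular $s_{0j}$ and $s_{i0}$ are $O(\mu)$ for $i,j\ge1$.

Let $\Phi=\sum_{i,j\ge1}x_{ij}$, so that $y_0=k-\Phi$. For $i,j\ge1$ we obtain in turn
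$$q_0=\frac{k}{k-\Phi}+O(\mu),\qquad p_j=q_0+O(\mu),\qquad q_i=\frac{p_0}{k}+O(\mu)=2-q_0+O(\mu).\tag{4}$$
Thus $s_{ij}=2\Phi/(k-\Phi)+O(\mu)$. Multiplying by $x_{ij}$ and summing over these $k^2$ pairs gives
$$\frac{k^2\mu}{K}\le\frac{2\Phi^2}{k-\Phi}+O(\mu\Phi)\le Kk^2\mu .$$
Since $\Phi\to0$, there is $\mu_1>0$ such that
$$\frac{k^3\mu}{3K}\le\Phi^2\le Kk^3\mu\qquad\text{whenever }\mu\le\mu_1.\tag{5}$$

### 2.3 Counting segments

Consider a segment of a curve that follows the path, with $\mu\le\mu_1$ on the segment. Let $\bar\Phi$ be the larger value of $\Phi$ at its two ends. By (5), we have $\mu\le\bar\mu:=3K\bar\Phi^2/k^3$ on the whole segment.

Parametrize the segment by $[0,1]$. Then $y_0q_0-k$ is a quadratic with leading coefficient $-\Delta\Phi\,\Delta q_0$, and it is bounded by $K\bar\mu$ in absolute value. Its values at $0$, $1/2$ and $1$ give $|\Delta\Phi\,\Delta q_0|\le8K\bar\mu$. By (4), $|\Delta q_0|\ge|\Delta\Phi|/k-O(\bar\mu)$. After decreasing $\mu_1$ if necessary, we get
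$$(\Delta\Phi)^2\le9Kk\bar\mu=27K^2\bar\Phi^2/k^2 .$$

So one segment multiplies $\Phi$ by at least $1-6K/k$. For $k\ge12K$ it lowers $\log\Phi$ by at most $9K/k$. After the curve last has $\mu=\mu_1$, it must lower $\log\Phi$ by $\frac12\log(1/\epsilon)-O(1)$ to reach $\mu=\epsilon$, again by (5). This proves the following.

**Theorem 1.** *Let $K\ge1$ and $k\ge12K$, and let $\epsilon$ be sufficiently small in terms of $k$ and $K$. In market (3), every polygonal curve that follows the path from $\mu=1$ to $\mu=\epsilon$ has at least $\frac{k}{20K}\log(1/\epsilon)$ segments.*

The stopping rule (4) of [16] forces $\mu\le K\epsilon$. Hence the iteration bounds of [16, Theorems 1 and 2] are attained up to a constant factor as $\epsilon\to0$. The market does not depend on $\epsilon$, so the predictor-corrector method cannot have the $\log\log(1/\epsilon)$ dependence stated in [16, Corollary 1].

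## 3 A Lower Bound for the Path to an Arrow-Debreu Equilibrium

### 3.1 Newton runs

From now on, interior points are also required to satisfy $\sum_jp_j=n^2$. For $0<\mu<1$, the path of [16, system (27)] is given by
$$x_{ij}s_{ij}=\mu,\qquad \rho_i:=y_iq_i-(1-\mu)p_i=0,\qquad\forall i,j.\tag{6}$$
We call $\rho_i$ the *budget residual*. The counterpart of the Fisher neighborhood is the set $\mathcal N(\mu)$ of interior points with
$$\sum_{i,j}(x_{ij}s_{ij}-\mu)^2+\sum_i\rho_i^2\le(\mu/2)^2 .$$

Our bound holds in larger sets. For $K\ge2$ and $\Lambda\ge1$, let $\mathcal W_{K,\Lambda}(\mu)$ consist of the interior points such that

- $\mu/K\le x_{ij}s_{ij}\le K\mu$ for all $i,j$;
- $|\rho_i|\le\Lambda\mu$ for all $i$;
- $\bar p/K\le p\le K\bar p$, where $\bar p$ is the price vector of some point of $\mathcal N(\mu)$, for instance a solution of (6).

Clearly $\mathcal N(\mu)\subseteq\mathcal W_{2,1}(\mu)$.

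A *Newton step* from $(Z,\mu)$ chooses a target $\hat\mu\in[0,\mu]$ and a length $\alpha\in(0,1]$. Its displacement satisfies $\sum_i\Delta x_{ij}=0$, $\sum_j\Delta p_j=0$, and
$$\begin{aligned}
s_{ij}\Delta x_{ij}+x_{ij}\Delta s_{ij}&=\alpha(\hat\mu-x_{ij}s_{ij}),\\
q_i\Delta y_i+y_i\Delta q_i-(1-\hat\mu)\Delta p_i&=\alpha\big((1-\hat\mu)p_i-y_iq_i\big).
\end{aligned}\tag{7}$$
The new point is $Z'=Z+\Delta Z$, and the new parameter is $\mu'=(1-\alpha)\mu+\alpha\hat\mu$.

A *run in* $\mathcal W_{K,\Lambda}$ is a sequence of Newton steps in which every iterate $(Z,\mu)$ has $Z\in\mathcal W_{K,\Lambda}(\mu)$. Nothing is required between iterates, and the targets and lengths may be chosen with full knowledge of the market. The scheme of [16, Section 2.2] corresponds to $\alpha=1$. Predictor and corrector steps correspond to $\hat\mu=0$ and $\hat\mu=\mu$.

### 3.2 A market with four players

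For $0<\delta<1$, let
$$(u_{ij})=\begin{pmatrix}1&1&0&0\\1&0&0&\delta\\1&0&0&0\\0&0&\delta&1\end{pmatrix}.\tag{8}$$
The market is strongly connected, and prices proportional to $(1,1,\delta^2,\delta)$ are an equilibrium.

**Theorem 2.** *For every $K\ge2$ there is $c\in(0,1)$ with the following property. Let $\delta\le c$ and $\Lambda\ge1$. In market (8), every run in $\mathcal W_{K,\Lambda}$ that starts with $\mu\ge\delta$ and ends with $\mu\le c\delta$ has at least $c\,\Lambda^{-1/2}\delta^{-1/4}$ steps.*

The idea is as follows. At equilibrium, player 1 finds her own good optimal but buys none of it, so $x_{11}$ has order $\sqrt\mu$ on the path. Near $\mu=\delta$, money begins to drain from player 4 through the cheap good 3, and the prices of goods 1 and 2 rise. The budget equation of player 1 lets a step make substantial progress on only one of these two movements. We then show that Newton steps cannot keep alternating between them.

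We may assume $\Lambda\le\delta^{-1/2}$, since otherwise the theorem asks for less than one step. For the rest of this section, $\delta$ is sufficiently small, and the constants in $O,\Omega,\Theta$ depend only on $K$. We abbreviate
$$\tau=\mu/\delta,\qquad z=x_{11},\qquad w=x_{43},\qquad v=\delta q_4 .$$

### 3.3 Estimates in the neighborhood

**Lemma 1.** *Let $Z\in\mathcal W_{K,\Lambda}(\mu)$.*

*(a) Both $z$ and $s_{11}$ are $O(\sqrt\mu+\Lambda\mu)$ and $\Omega(\min\{\sqrt\mu,1/\Lambda\})$.*

*(b) If $\sqrt\delta\le\tau\le1$, then $z,s_{11}=\Theta(\sqrt\mu)$, $\ q_1,w=\Theta(1)$, $\ p_3,v=\Theta(\mu)$ and $x_{24}=O(\delta)$. Moreover,*
$$s_{11}=q_1z+O(\Lambda\mu),\quad y_1=1+z+O(\mu),\quad p_4=q_4+O(\mu),\quad 2q_1+q_4=16+O(\sqrt\mu).$$

*Proof.* Put $C_j=\sum_ix_{ij}s_{ij}$. From (1),
$$p_3=C_3+b_{43},\qquad b_{43}+\mu p_4=C_4+\rho_4+b_{24},\tag{9}$$
$$p_1-p_2=q_1z+\mu p_1-\rho_1-C_2.\tag{10}$$
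Part (a) is immediate when $\mu$ exceeds a positive constant, because $z\le1$, $s_{11}\le16$ and $zs_{11}\ge\mu/K$. So let $\mu$ be small.

We first bound the prices of a point of $\mathcal N(\mu)$. There $2\mu\le C_j\le6\mu$ and $|\rho_i|\le\mu/2$. Since $b_{43}<\delta p_4$, equation (9) gives
$$p_4\ge\frac{3\mu}{2(\delta+\mu)}.\tag{11}$$
This inequality does not need $\mu$ to be small.

Since $q_2<p_1<16$, the condition $p_4\ge32\delta$ implies $s_{24}\ge p_4/2$ and $b_{24}\le48\delta\mu/p_4$. With (9) this shows $p_4\le7$, and then $p_3\le1$. Hence $p_1+p_2\ge8$. As $q_1z<p_2$, equation (10) gives $p_1\le2p_2+17\mu$. Therefore $p_2\ge2$.

Suppose also that $\sqrt\delta\le\tau\le1$. Then (11) gives $p_4\ge3\tau/4$, so $b_{24}\le64\delta^2\le\mu$. By (9), $b_{43}\le8\mu$ and $2\mu\le p_3\le14\mu$. Thus $w\ge ws_{43}/p_3\ge1/28$, and $q_4=b_{43}/(\delta w)=O(\tau)$. Finally, $p_4\le C_4+b_{24}+q_4=O(\tau)$.

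Now let $Z\in\mathcal W_{K,\Lambda}(\mu)$. Its prices are within a factor $K$ of prices just considered, so $p_2=\Theta(1)$. For $i\ne1$ we have $s_{i2}=p_2$ and hence $x_{i2}=O(\mu)$. It follows that $x_{12}=1-O(\mu)$ and $p_2-q_1=s_{12}=O(\mu)$. This gives $q_1=\Theta(1)$ and the formula for $y_1$. With (10) it gives $s_{11}=q_1z+O(\Lambda\mu)$. Together with $zs_{11}=\Theta(\mu)$, this proves the upper bounds in (a), and then the lower bounds.

In case (b) we have $\Lambda\mu\le\sqrt\mu$, so $z,s_{11}=\Theta(\sqrt\mu)$. Also $p_3=\Theta(\mu)$ and $p_4=\Theta(\tau)$. Hence $w\ge\mu/(Kp_3)=\Omega(1)$, and $x_{i4}=O(\mu/\tau)=O(\delta)$ for $i\ne4$. So $x_{44}\ge1/2$ and $p_4-q_4=s_{44}=O(\mu)$, which gives $v=\Theta(\mu)$. The last formula follows from $\sum_jp_j=16$ and $p_1=q_1+s_{11}$. ∎

**Lemma 2.** *There is $c_0\in(0,1)$, depending only on $K$, such that every step of a run has $\mu'\ge c_0\min\{\mu,\delta\}$.*

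*Proof.* The first equation of (7) gives $z'/z+s_{11}'/s_{11}\ge2-\alpha\ge1$. Suppose $\mu'\le\delta$. By Lemma 1(a), the numerators are $O(\sqrt{\mu'})$ and the denominators are $\Omega(\sqrt{\min\{\mu,\delta\}})$. ∎

### 3.4 The effect of one step

We will choose small constants $0<\tau_1<\tau_0$, and we take $\delta\le\tau_1^2$. Call a step *critical* if both $\tau$ and $\tau'=\mu'/\delta$ lie in $[\tau_1,\tau_0]$. The constants in $O(\cdot)$ remain independent of $\tau_0$ and $\tau_1$. We write $O^*(\cdot)$ when the constant may depend on them. Put
$$\nu=\Lambda^{1/2}\delta^{1/4}\le1,\qquad\theta=1-\frac{\mu'}{\mu},\qquad\gamma=\frac{\alpha\hat\mu}{\mu'}\in[0,1].$$
Here $\theta$ is the progress made by the step, and $\gamma$ measures how much centering it does. Note that $\alpha=\theta+\alpha\hat\mu/\mu$ and $1-\gamma=(1-\alpha)\mu/\mu'$.

By the implicit function theorem, the equations
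$$(1-W)P=3,\qquad(W+t)V=4,\qquad P+tV=8\tag{12}$$
define smooth functions $P(t),W(t),V(t)$ near $t=0$, with values $8$, $5/8$, $32/5$ at $t=0$. We measure how far a point is off center by
$$e_0=\max\Big\{0,1-\frac{zs_{11}}\mu\Big\},\quad e_1=\Big|\frac{p_3}\mu-P(\tau)\Big|,\quad e_2=|w-W(\tau)|,\quad e_3=\Big|\frac v\mu-V(\tau)\Big|.$$
All four are $O(1)$ by Lemma 1. The next lemma says that progress beyond order $\nu$ must be paid for by these errors, and that paying uses them up.

**Lemma 3.** *There is $c_1>0$, depending only on $K$, such that for sufficiently small $\tau_0$ every critical step satisfies*
$$\begin{aligned}
e_0'&\le(1-\gamma)e_0+O^*(\nu),\\
e_1'&\le(1-\gamma)e_1+O(\tau\gamma e_2+\tau\theta)+O^*(\nu),\\
e_2'&\le(1-c_1\gamma)e_2+O(\gamma e_1+\tau\theta)+O^*(\nu),\\
e_3'&\le(1-\gamma)e_3+O(\gamma e_2+\tau\theta)+O^*(\nu),\\
\theta&\le O\big(\gamma(e_0+e_2+e_3)+\tau\theta\big)+O^*(\nu).
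\end{aligned}$$

*Proof.* Let $\xi=\Delta z/z$, $\zeta=\Delta s_{11}/s_{11}$ and $\kappa=\Delta v/v=\Delta q_4/q_4$. Lemma 1(b) applies at both ends of the step, so these three numbers are $O(1)$. Lemma 2 gives $\mu/\mu'=O(1)$.

*The budget of player 1.* By (7),
$$y_1'q_1'-(1-\hat\mu)p_1'=(1-\alpha)\big(y_1q_1-(1-\hat\mu)p_1\big)+\Delta y_1\Delta q_1 .$$
The left side and the first term on the right are $O(\Lambda\mu)$. Hence $\Delta y_1\Delta q_1=O(\Lambda\mu)$. Lemma 1(b) gives
$$\Delta y_1=\Delta z+O(\mu),\qquad\Delta q_1=-\Delta q_4/2+O(\sqrt\mu),\qquad\Delta z=O(\sqrt\mu).$$
So $\Delta z\,\Delta q_4=O(\Lambda\mu)$. Dividing by $zq_4=\Theta(\tau\sqrt\mu)$, we get
$$|\xi\kappa|=O^*(\nu^2).\tag{13}$$

*The pair $(1,1)$.* At both ends of the step, $s_{11}/(q_1z)$ is $\Theta(1)$ and equals $1+O(\nu^2)$. Also $\Delta q_1/q_1=O(\tau|\kappa|+\sqrt\mu)$. Therefore
$$\zeta=\xi+O(\tau|\kappa|+\nu^2).\tag{14}$$
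With $g=zs_{11}/\mu$, the first equation of (7) gives
$$\xi+\zeta=-\theta+\frac{\alpha\hat\mu}{\mu}\cdot\frac{1-g}{g},\qquad 1-g'=(1-\gamma)(1-g)-\frac{\mu}{\mu'}\,g\,\xi\zeta.\tag{15}$$
By (13) and (14), $\xi\zeta\ge-O^*(\nu^2)$. The bound on $e_0'$ follows.

*Goods 3 and 4.* Put $\hat\tau=\hat\mu/\delta$, $A=\Delta p_3+\alpha p_3$ and $B=\Delta v+\alpha v$. We claim that
$$\begin{aligned}
(1-w)A-p_3\Delta w&=3\alpha\hat\mu,\\
w(A-B)+(p_3-v)\Delta w&=\alpha\hat\mu,\\
(w+\hat\tau)B+v\Delta w&=4\alpha\hat\mu+O(\delta^2).
\end{aligned}\tag{16}$$
The first line is the sum of (7) over the pairs $(i,3)$ with $i\le3$. The second is (7) for the pair $(4,3)$.

For the third line, add (7) over the four pairs $(i,4)$ and the budget of player 4. By (1), the function being linearized is
$$C_4+y_4q_4-(1-\hat\mu)p_4=vw-b_{24}+\hat\mu p_4,$$
and its target is $4\hat\mu$. Since $x_{24}=O(\delta)$ at both ends, $b_{24}$ and its linearized change are $O(\delta^2)$. Also $\hat\mu p_4=\hat\tau v+O(\delta^2)$ at both ends. This proves (16). The sum of its three lines is $A+\hat\tau B=8\alpha\hat\mu+O(\delta^2)$.

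Let $\tilde A=A-\alpha\hat\mu P(\hat\tau)$, $\tilde B=B-\alpha\hat\mu V(\hat\tau)$ and $D=w-W(\hat\tau)$. Using (12) at $t=\hat\tau$, we find
$$\begin{aligned}
\tilde A+\hat\tau\tilde B&=O(\delta^2),\\
(w+\hat\tau)\tilde B+v\Delta w&=-\alpha\hat\mu V(\hat\tau)D+O(\delta^2),\\
(1-w)\tilde A-p_3\Delta w&=\alpha\hat\mu P(\hat\tau)D.
\end{aligned}$$
Eliminate $\Delta w$ and $\tilde A$. The coefficient of $\tilde B$ becomes $w+\hat\tau-\hat\tau(1-w)v/p_3$. Because $v<p_3$, this is at least $w=\Omega(1)$. Hence
$$\frac{\tilde B}{\mu'}=O(\gamma|D|)+O^*(\delta),\qquad\frac{\tilde A}{\mu'}=O(\tau\gamma|D|)+O^*(\delta),\qquad\Delta w=-\gamma\chi D+O^*(\delta),\tag{17}$$
where $\chi=(8+O(\tau))\mu'/p_3$.

Next, $\tau-\tau'=\tau\theta$ and $\gamma(\tau-\hat\tau)=\tau\theta\hat\mu/\mu'=O(\tau\theta)$. The functions $P,W,V$ are Lipschitz. So replacing their argument $\tau'$ by $\tau$ costs $O(\tau\theta)$, and so does replacing $\hat\tau$ by $\tau$ in a term that carries a factor $\gamma$. In particular $\gamma|D|=\gamma e_2+O(\tau\theta)$. The bounds on $e_1'$ and $e_3'$ now follow from (17) and the identities
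$$\frac{p_3'}{\mu'}=(1-\gamma)\frac{p_3}\mu+\gamma P(\hat\tau)+\frac{\tilde A}{\mu'},\qquad\frac{v'}{\mu'}=(1-\gamma)\frac v\mu+\gamma V(\hat\tau)+\frac{\tilde B}{\mu'}.$$

In the same way, $e_2'\le|1-\gamma\chi|\,e_2+O(\tau\theta)+O^*(\delta)$. For small $\tau_0$ there is $c_1\in(0,1/2]$ with $c_1\le\chi\le3/2+O(e_1)$. Considering both signs of $1-\gamma\chi$ gives
$$|1-\gamma\chi|\le1-c_1\gamma+O(\gamma e_1).$$
Since $e_2\le1$, the bound on $e_2'$ follows.

*The progress.* From $\Delta v=-\alpha v+B$ and (17),
$$\kappa=-\theta+\frac{\alpha\hat\mu}{v}\Big(V(\hat\tau)-\frac v\mu\Big)+\frac{\tilde B}v=-\theta+O\big(\gamma(e_2+e_3)+\tau\theta\big)+O^*(\delta).\tag{18}$$
By (13), either $\kappa$ or $\xi$ is $O^*(\nu)$. In the first case, (18) gives the bound on $\theta$. In the second case, (14) and (15) give
$$\theta\le K\gamma e_0+O(\tau|\kappa|)+O^*(\nu).$$
Substituting (18) for $\kappa$ completes the proof. ∎

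### 3.5 Counting Newton steps

*Proof of Theorem 2.* The parameter never increases, so the critical steps are consecutive. Let $T$ be their number. Summing over them, put $S_\ell=\sum\gamma e_\ell$ and $H=\sum\theta$. The first four inequalities of Lemma 3 telescope. Up to additive terms $O^*(T\nu)$, the five inequalities give
$$S_0\le1,\qquad S_1=O(1+\tau_0S_2+\tau_0H),\qquad S_2=O(1+S_1+\tau_0H),$$
$$S_3=O(1+S_2+\tau_0H),\qquad H=O(S_0+S_2+S_3+\tau_0H).$$

Fix $\tau_0$ small in terms of $K$. Substitute the bound on $S_1$ into the bound on $S_2$, and absorb the term $\tau_0S_2$. This shows that $S_2$ and $S_3$ are $O(1+\tau_0H)+O^*(T\nu)$. Absorbing $\tau_0H$ in the last relation gives
$$H\le M+O^*(T\nu),\tag{19}$$
where $M$ depends only on $K$ and not on $\tau_1$.

Take $c\le\tau_1$. By Lemma 2, the first iterate with $\tau\le\tau_0$ has $\tau\ge c_0\tau_0$, and the last iterate with $\tau\ge\tau_1$ has $\tau\le\tau_1/c_0$. A critical step has $1-\theta\ge c_0$, so $\log(\mu/\mu')\le\theta/c_0$. Therefore
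$$H\ge c_0\log(c_0^2\tau_0/\tau_1).$$
Fix $\tau_1$ so that the right side is at least $M+1$. Then (19) bounds $T\nu$ below by a positive constant that depends only on $K$. ∎

Stopping earlier does not give accurate prices.

**Corollary 1.** *Fix $K$ and $\Lambda$, and let $\delta=2^{-L}$ with $L$ large. There is $a>0$, independent of $L$, such that in market (8) every run in $\mathcal W_{K,\Lambda}$ starting with $\mu\ge\delta$ needs $\Omega(2^{L/4})$ steps to bring its prices within distance $a$ of an equilibrium price vector with sum 16.*

*Proof.* At an equilibrium, player 3 spends $p_3>0$ on good 1. Money can return from players 1 and 2 to players 3 and 4 only if player 2 buys good 4. So $p_4\le\delta p_1\le16\delta$. By (11), every iterate with $\mu\ge c\delta$ has $p_4\ge c/(2K)$. Take $a=c/(4K)$ and apply Theorem 2. ∎

## 4 A Matching Upper Bound

We return to a general market with $n$ players. System (6) has an interior solution for every $\mu\in(0,1)$, by [16, Theorem 6]. In this section the constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

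**Theorem 3.** *Let $\Lambda\ge1$ and $0<\epsilon<1/2$. From a solution of (6) at $\mu=1/2$, there is a run in $\mathcal W_{2,\Lambda}$ that reaches $\mu\le\epsilon$ in*
$$O\big(n\log(1/\epsilon)+n^{5/4}\Lambda^{-1/2}\epsilon^{-1/4}\big)$$
*full Newton steps. If $\Lambda=1$, every iterate lies in $\mathcal N(\mu)$, even with the radius $\mu/2$ replaced by $\mu/4$.*

### 4.1 A weaker measure of proximity

As in the theory of Nesterov and Nemirovskii [14], we measure residuals in a local dual norm. For an interior point and $\mu\le1/2$, put
$$g_{ij}=\frac{x_{ij}s_{ij}}\mu,\quad r_{ij}=g_{ij}-1,\quad f_{ij}=\frac{b_{ij}}\mu,\quad h_i=\frac{\rho_i}\mu,\quad m_i=\frac{(1-\mu)p_i}\mu .$$
Then (1) reads
$$\sum_jf_{ij}=m_i+h_i,\qquad\sum_i(g_{ij}+f_{ij})=m_j+p_j.\tag{20}$$
For $\pi,\kappa\in R^n$ define
$$E(\pi,\kappa)^2=\sum_{i,j}\big(\pi_j^2+f_{ij}^2(\pi_j-\kappa_i)^2\big)+\sum_i\big(p_i\pi_i^2+m_i(\pi_i-\kappa_i)^2\big).$$
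Let $\|h\|_*=\max\{h^T\kappa:E(\pi,\kappa)\le1\}$. Our measure of proximity is
$$\psi(Z,\mu)=\|r\|+\|h\|_*.$$

Suppose $\psi\le1/8$. Then $m_i\ge\frac12\sum_kg_{ki}\ge n/4$. Taking $\pi=0$ and $\kappa$ a signed unit vector gives $|h_i|\le\psi(\sum_jf_{ij}+2m_i)$. Hence $\sum_jf_{ij}\ge2m_i/3\ge n/6$. Now average $\kappa_i=\pi_j-(\pi_j-\kappa_i)$ over $j$ with weights $f_{ij}$. This yields
$$\|\pi\|_\infty\le\frac{E(\pi,\kappa)}{\sqrt n},\qquad\|\kappa\|_\infty\le\frac{7E(\pi,\kappa)}{\sqrt n}.\tag{21}$$
Since $\pi_j\bar\pi_j-\kappa_i\bar\kappa_i=\pi_j(\bar\pi_j-\bar\kappa_i)+\bar\kappa_i(\pi_j-\kappa_i)$, componentwise products satisfy
$$E(\pi\bar\pi,\kappa\bar\kappa)\le8E(\pi,\kappa)E(\bar\pi,\bar\kappa).\tag{22}$$

**Lemma 4.** *Suppose $\psi=\psi(Z,\mu)$ is below a suitable absolute constant. Then the full Newton step with target $\mu$ exists and is unique. It changes every entry of $x,s,q,p$ by a factor $1+O(\psi)$, and the new point satisfies*
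$$\psi(Z',\mu)=O(\psi^2),\qquad\|h'\|=O\Big(\psi^2\sqrt{n/\mu}+\psi\|h\|/\sqrt n\Big).$$

*Proof.* Let $\xi,\zeta,\kappa,\pi$ be the relative changes of $x,s,q,p$, and put $d_{ij}=\pi_j-\kappa_i$. The definition of $s$ gives $g_{ij}\zeta_{ij}=g_{ij}\pi_j+f_{ij}d_{ij}$. The Newton equations form the following square system in $(\xi,\pi,\kappa)$:
$$g_{ij}(\xi_{ij}+\zeta_{ij})=-r_{ij},\qquad\sum_i(g_{ij}+f_{ij})\xi_{ij}=0,\qquad\sum_jf_{ij}(\xi_{ij}+\kappa_i)-m_i\pi_i=-h_i.\tag{23}$$
The equation $\sum_j\Delta p_j=0$ follows from these, by summing (7) and using (2).

Multiply the third equation of (23) by $\kappa_i$ and the second by $-\pi_j$, sum, and eliminate $\xi$ by the first. We get
$$\sum_{i,j}(g_{ij}\zeta_{ij}^2+f_{ij}\kappa_i^2)-\sum_im_i\pi_i\kappa_i=-r^T\zeta-h^T\kappa .$$
Write $-2\pi_i\kappa_i=(\pi_i-\kappa_i)^2-\pi_i^2-\kappa_i^2$ and apply (20). Twice the left side then equals
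$$\sum_{i,j}\Big(g_{ij}\zeta_{ij}^2+\frac{f_{ij}^2d_{ij}^2}{g_{ij}}+f_{ij}d_{ij}^2\Big)+\sum_i\big(p_i\pi_i^2+m_i(\pi_i-\kappa_i)^2\big)+\sum_ih_i\kappa_i^2 .$$

Let $E=E(\pi,\kappa)$. We have $1/2\le g_{ij}\le3/2$ and $\pi_j=\zeta_{ij}-f_{ij}d_{ij}/g_{ij}$. So the first two sums total at least $E^2/6$, and $\|\zeta\|\le3E$. By (22), the last sum is at most $8\psi E^2$ in absolute value. Thus
$$(1/6-8\psi)E^2\le6\psi E.$$
With zero right-hand sides in (23), the same argument gives $E=0$ and then $\xi=0$. So the system is nonsingular. For the actual step, $E$, $\|\zeta\|$ and $\|\xi\|$ are all $O(\psi)$. With (21), this proves the claim about relative changes, and $Z'$ is interior.

The new residuals are $r'_{ij}=g_{ij}\xi_{ij}\zeta_{ij}$ and $h_i'=\kappa_i\sum_jf_{ij}\xi_{ij}$. So $\|r'\|=O(\psi^2)$. For any $(\bar\pi,\bar\kappa)$, the second equation of (23) gives
$$\sum_ih_i'\bar\kappa_i=\sum_{i,j}\xi_{ij}\Big(f_{ij}(\kappa_i\bar\kappa_i-\pi_j\bar\pi_j)-g_{ij}\pi_j\bar\pi_j\Big).$$
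By the Cauchy-Schwarz inequality and (22), this is $O(\psi^2)E(\bar\pi,\bar\kappa)$. The norms $E$ at $Z$ and at $Z'$ agree within a factor $1+O(\psi)$. Hence $\psi(Z',\mu)=O(\psi^2)$.

Finally, (20) and the third equation of (23) give
$$h_i'=\kappa_i\big(m_i(\pi_i-\kappa_i)-h_i(1+\kappa_i)\big).$$
The bound on $\|h'\|$ follows from (21) and $m_i\le n^2/\mu$. ∎

### 4.2 Complexity analysis

*Proof of Theorem 3.* Replacing $\mu$ by $(1-\theta)\mu$, with $\theta\le1/2$, changes $r_{ij}$ to $(r_{ij}+\theta)/(1-\theta)$ and $h$ to $(h-\theta p)/(1-\theta)$. It changes $E$ by at most a constant factor. Since $p_i\le m_i$ and $\sum_ip_i=n^2$,
$$p^T\kappa=p^T\pi+p^T(\kappa-\pi)\le2nE(\pi,\kappa).$$
So $\psi$ becomes $O(\psi+n\theta)$, and $\|h\|$ becomes $O(\|h\|+n^2\theta)$.

For a small absolute constant $c_2$, define
$$\lambda(\mu)=c_2\min\{1,\Lambda^{1/2}(\mu/n)^{1/4}\},$$
and take full steps with target $\mu'=(1-\lambda(\mu)/n)\mu$. We claim that every iterate satisfies
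$$\psi(Z,\mu)\le\lambda(\mu),\qquad\|h\|\le\Lambda/8.\tag{24}$$
This holds at the start. Suppose it holds at $(Z,\mu)$, and write $\lambda=\lambda(\mu)$. Then $\psi(Z,\mu')=O(\lambda)$, and Lemma 4 gives
$$\psi(Z',\mu')=O(\lambda^2),\qquad\|h'\|=O\big(\lambda^2\sqrt{n/\mu}+\lambda\Lambda\big)=O(c_2\Lambda).$$
Since $\lambda(\mu')\ge\lambda/2$, condition (24) is preserved when $c_2$ is small.

The first two requirements of $\mathcal W_{2,\Lambda}(\mu)$ follow from (24), as does the claim for $\Lambda=1$. For the third requirement, apply Lemma 4 repeatedly at fixed $\mu$. The relative changes have sum $O(c_2)$, so the points converge to a solution of (6). Its prices are within a factor 2 of $p$.

Passing from $\mu=2^{-j}$ to $\mu=2^{-j-1}$ takes $O(n+n^{5/4}\Lambda^{-1/2}2^{j/4})$ steps. Summing over $j\le\log_2(1/\epsilon)$ completes the proof. ∎

## 5 Final Remarks

The Fisher path and the exchange path have equations of the same bilinear form, but Newton's method behaves differently on them. In the Fisher problem, the primal and dual displacements are orthogonal, and this controls the second-order error in every equation. In the exchange problem, the incomes move with the prices. Lemma 4 shows that the budget errors are still small in a weak norm. Theorem 2 shows that a fast run cannot keep them individually of order $\mu$.

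Theorem 2 concerns the steps (7) in the variables $(x,q,p)$, with the parameter updated as in Section 3.1. It does not cover other search directions or steps in logarithmic prices, and it does not affect the primal algorithm of [16, Section 3]. Theorem 3 starts at $\mu=1/2$ and does not treat the initial part of the path, which is independent of $\epsilon$.

Two questions remain. We do not know the correct dependence on $n$ in the term $n^{5/4}\Lambda^{-1/2}\epsilon^{-1/4}$. We also do not know how far predictors of a fixed higher order can lower the exponent $1/4$.
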